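# A solid Daniell cone for which the weak\* closure in an Ekeland-type optimality condition is essential

Claude

*Autonomous unpublished manuscript*

**Abstract** The necessary condition of Isac and Tammer for approximate solutions of convex vector optimization problems contains a weak\* closure, which they remove when the order intervals are weakly compact. We show that the Daniell property cannot take the place of weak compactness, even if the error bound is enlarged arbitrarily. We construct a closed normal Daniell cone with non-empty interior and a continuous sublinear operator on $l^1(\Gamma)$, $|\Gamma|=\aleph_1$. The operator has no direction of strict descent, but each of its subgradients has one, with a uniform rate. On separable spaces, for closed normal cones with non-empty interior and continuous convex directionally differentiable objectives, the weak\* closure can be replaced by the norm closure. Directional derivatives are taken in the usual one-sided sense. For the counterexample, the derivative defined by order suprema is shown to exist only at the solution.

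## 1 Introduction

This paper determines a limit for improving an optimality condition of Isac and Tammer [9]. We consider the problem (VP)

$$V-\min f(x),\qquad x\in X,$$

where $X$ and $Y\neq\{0\}$ are real Banach spaces, $f:X\to Y$, and $Y$ is ordered by a convex cone $K$. We write $y\le y'$ for $y'-y\in K$, denote the dual cone by $K^*$, and put

$$\partial f(x):=\{L\in\mathscr L(X,Y)\mid Lh\le f(x+h)-f(x)\ \ \forall h\in X\}.$$

The following assumptions will be used, where $\varepsilon>0$ and $k^0\in K\setminus\{0\}$.

$(A_K1)$ $K$ is closed and normal, and $\operatorname{int}K\ne\emptyset$.

$(A_K2)$ $K$ is Daniell (see Definition 1).

$(A_f1)$ $f$ is continuous and convex with respect to $K$.

$(A_f2)$ The norm limit $f'(x,h):=\lim_{t\downarrow0}t^{-1}(f(x+th)-f(x))$ exists for all $x,h\in X$.

$(A_\varepsilon)$ The point $x_0$ satisfies $f(x_0)\le f(x)+\varepsilon k^0$ for all $x\in X$.

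Suppose that $(A_K1)$, $(A_f1)$ and $(A_\varepsilon)$ hold and that the derivative $Df$ recalled in Section 3 exists everywhere. Then [9, Theorem 2 (iv)], with the cone $C$ there equal to $X$, asserts the existence of $x_\varepsilon\in X$ and $y^*\in K^*\setminus\{0\}$ with

$$f(x_\varepsilon)\le f(x_0),\qquad \|x_\varepsilon-x_0\|\le\sqrt\varepsilon, \tag{1}$$

$$0\in\overline{y^*\circ\partial f(x_\varepsilon)}^{\,w^*}+\sqrt\varepsilon\,y^*(k^0)B_{X^*}. \tag{2}$$

Because of the closure, (2) does not itself provide a subgradient $L$ for which $\|y^*\circ L\|$ is small. In [9] the closure is removed for weakly compact order intervals, following Borwein [1]. Under $(A_K1)$ this hypothesis means that $Y$ is reflexive.

The cones with non-empty interior and the Daniell property, which are singled out in [9, Section 2], form the natural larger class. The subdifferential theory of convex operators goes back to Valadier [12] and Zowe [14], and a Brøndsted–Rockafellar type theorem is due to Henkel [7]. Fel'dman [6], Borwein [2] and Németh [10] construct subgradients from directional derivatives, using monotone completeness of the image space instead of compactness (see also [11]). Moreover, in Banach lattices the Daniell property is equivalent to weak compactness of the order intervals. One might therefore expect that it allows the closure to be removed, at least if $\sqrt\varepsilon$ in (2) is replaced by a larger number.

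We show that this is false for every such number (Theorems 2 and 3). The sets $y^*\circ\partial f(x_\varepsilon)$ with $y^*\in K^*$, $y^*(k^0)=1$ can all lie at an arbitrarily large norm distance from $0$, although (2) holds. To our knowledge, no such example was known for a Daniell cone. The space $X$ in the example has density character $\aleph_1$, and Theorem 1 shows that this is the least possible.

The cone is constructed in Section 2. Section 3 collects differentiability properties, and Section 4 contains the basic operator on $l^2$. The separable case is treated in Section 5 and the counterexample in Section 6.

## 2 Properties of cones

**Definition 1.** A closed convex cone in a Banach space is called

(i) *normal* if there is $\kappa$ such that $0\le y\le y'$ implies $\|y\|\le\kappa\|y'\|$;

(ii) *Daniell* if every decreasing net with a lower bound converges in norm to its infimum;

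(iii) *fully regular* if every norm bounded increasing sequence converges in norm.

A normal cone is pointed. The next lemma produces interior points.

**Lemma 1.** *Let $K_1$ be a closed, normal and fully regular cone in a Banach space $Y_1$. Then the cone*

$$K:=\{(t,y)\in\mathbb R\times Y_1\mid \operatorname{dist}(y,K_1)\le t\}$$

*satisfies $(A_K1)$ and $(A_K2)$, and $(1,0)\in\operatorname{int}K$.*

**Proof:** The distance to $K_1$ is continuous and sublinear, so $K$ is a closed convex cone with $(1,0)\in\operatorname{int}K$. For $(t,y)\in K$ we can write $y=k+d$ with $k\in K_1$ and $\|d\|\le2t$.

Let $0\le(t,y)\le(t',y')$, and decompose $y=k+d$ and $y'-y=k'+d'$ in this way. Then $0\le t\le t'$ and

$$\|k\|\le\kappa\|k+k'\|\le\kappa(\|y'\|+2t').$$

Hence $K$ is normal.

Suppose that a decreasing net with a lower bound is not Cauchy. It then contains a decreasing sequence whose successive differences $(t_j,k_j+d_j)\in K$ stay away from $0$. Their partial sums are order bounded, hence norm bounded. Thus $\sum t_j$ and $\sum\|d_j\|$ are finite, and the partial sums of $\sum k_j$ are bounded. By full regularity $\sum k_j$ converges, so the differences tend to $0$, a contradiction. The net therefore converges, and its limit is its infimum because $K$ is closed. □

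From now on $\theta_n:=1/n!$ for $n\ge1$. We will use

$$\sum_{j>n}\theta_j\le\theta_n/n. \tag{3}$$

*Example 1.* Let $l^1_\theta$ be the space of sequences with finite norm $\sum_{n\ge1}\theta_n|\alpha_n|$. Equip

$$Y_0:=\mathbb R\times l^1_\theta\times l^1_\theta\times l^1_\theta\times c_0$$

with the sum norm. Let $K_0$ consist of all $y=(r,\alpha,\beta^+,\beta^-,v)$ such that, for all $n$ and both signs,

$$\alpha_n\ge0,\qquad\beta_n^\pm\ge0,\qquad|v_n|\le r,\qquad|v_n|\le\alpha_n+\beta_n^\pm. \tag{4}$$

This is a closed convex cone. The continuous linear functionals

$$\mu(y):=\sum_n\theta_n\alpha_n,\qquad \nu(y):=r+\sum_n\theta_n(\alpha_n+\beta_n^++\beta_n^-)$$

are non-negative on $K_0$, and

$$\nu(y)\le\|y\|\le2\nu(y)\qquad\forall y\in K_0. \tag{5}$$

In particular, $K_0$ is normal.

*Example 2.* Fix a set $\Gamma$ of cardinality $\aleph_1$. Let $Y_1$ be the Banach space of all families $y=(y^\gamma)_{\gamma\in\Gamma}$ in $Y_0$ with

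$$\|y\|:=\Big(\sum_\gamma\|y^\gamma\|^2\Big)^{1/2}+\sum_\gamma|\mu(y^\gamma)|<\infty,$$

and put $K_1:=\{y\in Y_1\mid y^\gamma\in K_0\ \forall\gamma\}$. This cone is closed, and by (5) it is normal with $\kappa=2$.

It is also fully regular. If $(y_j)$ is bounded and increasing, then $(\nu(y_j^\gamma))_\gamma$ and $(\mu(y_j^\gamma))_\gamma$ are bounded increasing sequences in $l^2(\Gamma)$ and $l^1(\Gamma)$, respectively. Both converge, so $(y_j)$ is Cauchy by (5).

The functional $z^*(y):=\sum_\gamma\mu(y^\gamma)$ belongs to $K_1^*$ and has norm at most $1$.

*Example 3.* Let $Y:=\mathbb R\times Y_1$, and let $K$ be the cone that Lemma 1 associates with Example 2. It satisfies $(A_K1)$ and $(A_K2)$. Put

$$k^0:=(1,0)\in\operatorname{int}K,\qquad y_0^*(t,y):=t+z^*(y).$$

Since $z^*(y)\ge-\operatorname{dist}(y,K_1)$, we have $y_0^*\in K^*$. Also $y_0^*(k^0)=1$.

## 3 Differentiability properties of convex operators

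In this section $K$ is an arbitrary closed normal cone in a Banach space $Y$. An operator $p:X\to Y$ is *sublinear* if it is positively homogeneous and $p(x+h)\le p(x)+p(h)$ for all $x,h$.

**Lemma 2.** *Let $p$ be sublinear with $\|p(h)\|\le c\|h\|$ for all $h$. Then $p$ and all linear operators $L\le p$ are Lipschitz with constant $(1+2\kappa)c$. Moreover, $\partial p(x)\subset\partial p(0)$ for all $x$.*

**Proof:** Both $Lh$ and $p(x+h)-p(x)$ lie between $-p(-h)$ and $p(h)$. Normality gives the constant, and the upper bound $p(x+h)-p(x)\le p(h)$ gives the inclusion. □

The derivative used in [9] is

$$Df(x,h):=\lim_{\rho\downarrow0}\ \sup_{\|u-x\|<\rho,\ 0<t<\rho}\frac{f(u+th)-f(u)}{t}, \tag{6}$$

where the suprema refer to the order of $Y$.

**Lemma 3.** *Assume $(A_K1)$ and $(A_f1)$.*

(i) *If $K$ is Daniell, then $(A_f2)$ holds.*

(ii) *If $Df(x,h)$ exists, then $f'(x,h)$ exists and equals $Df(x,h)$.*

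(iii) *Under $(A_f2)$, the operator $p:=f'(x,\cdot)$ is continuous and sublinear, and $\partial p(0)=\partial f(x)$.*

**Proof:** By convexity, $\Delta_s:=s^{-1}(f(x+sh)-f(x))$ decreases as $s\downarrow0$, and

$$f(x)-f(x-h)\le\Delta_s\le f(x+h)-f(x)\qquad(0<s\le1).$$

This gives (i). In (iii), sublinearity and the equality of the subdifferentials follow by passing to the limit. The displayed inequalities show that $p$ is bounded near $0$, so Lemma 2 gives continuity.

For (ii), denote the supremum in (6) by $S_\rho$, and fix $s>0$ and $e\in\operatorname{int}K$. For small $\rho$, every quotient in (6) is at most

$$s^{-1}(f(u+sh)-f(u))\le\Delta_s+e.$$

Letting $\rho\downarrow0$ and then $e\to0$ yields $Df(x,h)\le\Delta_s$. Since $\Delta_s\le S_\rho$ for $s<\rho$, normality gives $\Delta_s\to Df(x,h)$. □

The next proof uses the smoothing by infinitely many convolutions known from Fabian, Whitfield and Zizler [5]. It also uses Ekeland's theorem [4]: a continuous Gâteaux differentiable real function on a Banach space that is bounded below has derivatives of arbitrarily small norm.

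**Proposition 1.** *Let $X$ be separable, $p:X\to Y$ continuous and sublinear, and $y^*\in K^*$. Then every $x^*\in X^*$ with $x^*\le y^*\circ p$ lies in the norm closure of $y^*\circ\partial p(0)$.*

**Proof:** Choose $x_j\in X$ with dense linear span and $\sum\|x_j\|<\infty$. Using the product of the Lebesgue measures, put

$$\tilde p(x):=\int_{[0,1]^{\mathbb N}}p\Big(x+\sum_jt_jx_j\Big)\,dt.$$

This mapping is Lipschitz. Its derivative in direction $x_j$ is

$$\int\Big[p\Big(x+x_j+\sum_{i\ne j}t_ix_i\Big)-p\Big(x+\sum_{i\neq j}t_ix_i\Big)\Big]dt,$$

which is continuous in $x$. Hence the derivative in direction $h$ exists and is linear for $h$ in the span of the $x_j$. By density and the Lipschitz property, $\tilde p$ is Gâteaux differentiable on $X$.

From $\tilde p(x+h)-\tilde p(x)\le p(h)$ we get $\tilde p'(x)\in\partial p(0)$. The function $y^*\circ\tilde p-x^*$ is bounded below by $\frac12\sum_jx^*(x_j)$. Ekeland's theorem gives $\inf_x\|y^*\circ\tilde p'(x)-x^*\|=0$. □

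## 4 A sublinear operator on $l^2$

Let $e_0,e_1,\dots$ be the standard basis of $l^2$, and let $P_n$ be the orthogonal projection onto the span of $e_0,\dots,e_n$. With the $C^2$ function $\chi(s):=\max\{2s-1,0\}^3$, define for $n\ge1$

$$F_n(u):=u_0\,\chi\Big(\frac{\|P_{n-1}u\|^2}{\|u\|^2}\Big)\quad(u\ne0),\qquad F_n(0):=0.$$

Each $F_n$ is continuous, positively homogeneous and of class $C^2$ away from $0$. Moreover,

$$|F_n(u)-u_0|\le|u_0|,\qquad\lim_{n\to\infty}F_n(u)=u_0. \tag{7}$$

On the unit sphere, the first two derivatives of $u_0$, $\|u\|^2$ and $\|P_{n-1}u\|^2$ are bounded independently of $n$. So there is $M\ge1$ with $\|F_n''(u)\|\le M$ for all $n$ and $\|u\|=1$. Homogeneity gives $F_n''(u)(u,\cdot)=0$, and therefore

$$|F_n''(u)(\xi,\xi)|\le M\operatorname{dist}(\xi,\mathbb Ru)^2\qquad(\|u\|=1,\ \xi\in l^2). \tag{8}$$

Put $\sigma:=1/(212M)$ and

$$h_n^\pm:=e_n\pm\sigma e_0,\qquad q_n(u):=\|P_nu\|-u_n,\qquad w_n^\pm(u):=\|u-u_nh_n^\pm\|.$$

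The functions $q_n$ and $w_n^\pm$ are sublinear, non-negative and at most $2\|u\|$. Note that $q_n$ does not depend on the coordinates after the $n$-th, and that $w_n^\pm$ vanishes on the line $\mathbb Rh_n^\pm$.

In the terminology of Veselý and Zajíček [13], the next lemma provides three control functions for $\sigma F_n$.

**Lemma 4.** *Let $n\geq 1$, and let $g$ be one of the functions $\|\cdot\|$, $q_n+w_n^+$, $q_n+w_n^-$. Then $g+\sigma F_n$ and $g-\sigma F_n$ are sublinear.*

**Proof:** It suffices to prove local convexity on $l^2\setminus\{0\}$. This gives convexity on every line that misses $0$, and by continuity on every line.

If $A$ is a bounded linear operator and $Au\ne0$, the second derivative of $\|A\cdot\|$ at $u$ in direction $\xi$ is

$$\operatorname{dist}(A\xi,\mathbb RAu)^2/\|Au\|. \tag{9}$$

Together with (8), this settles the case $g=\|\cdot\|$.

Now let $g=q_n+w_n^\pm$ and $Qu:=u-u_nh_n^\pm$. Then

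$$\|Q\|\le2,\qquad QP_n=P_nQ,\qquad(I-P_n)Q=I-P_n.$$

On the open set $\{\|P_{n-1}u\|^2<\frac12\|u\|^2\}$ we have $F_n=0$, and there is nothing to prove. It remains to consider the open set $\{\|P_{n-1}u\|>\frac12\|u\|\}$. By homogeneity, let $\|u\|=1$. Then

$$\|QP_nu\|=\|P_{n-1}u\mp\sigma u_ne_0\|\ge\tfrac14.$$

In particular $P_nu\neq0$ and $Qu\ne0$, so $g$ is of class $C^2$ near $u$.

Given $\xi$, choose $s,t\in\mathbb R$ that minimize $d_1:=\|P_n(\xi-su)\|$ and $d_2:=\|Q(\xi-tu)\|$. The identity

$$(t-s)QP_nu=QP_n(\xi-su)-P_nQ(\xi-tu)$$

gives $|t-s|\le8d_1+4d_2$. Consequently,

$$\|\xi-su\|\le d_1+\|(I-P_n)(\xi-tu)\|+|t-s|\le9d_1+5d_2.$$

By (9) and the Cauchy–Schwarz inequality,

$$g''(u)(\xi,\xi)\ge\tfrac12(d_1^2+d_2^2)\ge\tfrac1{212}\operatorname{dist}(\xi,\mathbb Ru)^2.$$

By (8), the right-hand side is at least $\sigma|F_n''(u)(\xi,\xi)|$. □

Define $p_0:l^2\to Y_0$ by

$$p_0(u):=\Big(\|u\|,\ (q_n(u))_n,\ (w_n^+(u))_n,\ (w_n^-(u))_n,\ \big(\sigma(F_n(u)-u_0)\big)_n\Big).$$

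The last component lies in $c_0$ by (7). By Lemma 4, $p_0(u)+p_0(u')-p_0(u+u')$ satisfies (4), so $p_0$ is sublinear with respect to $K_0$. It is bounded on the unit ball, hence continuous by Lemma 2. Its scalarization by $\mu$ satisfies

$$0\le\mu(p_0(u))\le2|u|_\theta,\qquad\text{where}\quad|u|_\theta:=\sum_{n\ge1}\theta_n\|P_nu\|\le2\|u\|. \tag{10}$$

By Proposition 1, there are subgradients $L$ of $p_0$ for which $\mu\circ L$ has arbitrarily small norm. This is no longer true if $l^2$ carries the weaker norm $|\cdot|_\theta$. Indeed, $|e_n|_\theta\le2\theta_n$ by (3), and we have the following estimate.

**Lemma 5.** *For every $L\in\partial p_0(0)$ and all sufficiently large $n$,*

$$\mu(Le_n)\le-\tfrac14\sigma^2\theta_n.$$

**Proof:** Write $L=(l,(a_n),(b_n^+),(b_n^-),(V_n))$ with linear functionals as entries. Since $p_0(u)-Lu\in K_0$, we have $a_n\le q_n$, $b_n^\pm\le w_n^\pm$ and

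$$|\sigma(F_n(u)-u_0)-V_n(u)|\le(q_n-a_n)(u)+(w_n^\pm-b_n^\pm)(u).$$

Insert $u=h_n^\pm$ in the inequality with the same sign. The last term vanishes, because $w_n^\pm$, and with it $b_n^\pm$, is zero on $\mathbb Rh_n^\pm$. Furthermore,

$$F_n(h_n^\pm)=0,\qquad q_n(h_n^\pm)=\sqrt{1+\sigma^2}-1\le\tfrac12\sigma^2.$$

We obtain

$$\sigma^2+V_n(h_n^+)\le\tfrac12\sigma^2-a_n(h_n^+),\qquad\sigma^2-V_n(h_n^-)\le\tfrac12\sigma^2-a_n(h_n^-).$$

Adding these inequalities gives

$$a_n(e_n)\le-\tfrac12\sigma^2-\sigma V_n(e_0).$$

For $j<n$ we have $a_j(e_n)\le q_j(e_n)=0$, and for $j>n$ we have $a_j(e_n)\le q_j(e_n)=1$. Hence, by (3),

$$\mu(Le_n)=\sum_j\theta_ja_j(e_n)\le\theta_n\Big(-\tfrac12\sigma^2-\sigma V_n(e_0)+\tfrac1n\Big).$$

Finally, $V_n(e_0)\to0$, because the last component of $Le_0$ lies in $c_0$. □

*Remark 1.* The construction was guided by the question of which extreme points of a convex set occur as summands of extreme points of a Minkowski sum (cf. Edelstein and Fesmire [3]). No result on that question is used here.

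## 5 Necessary optimality conditions in separable spaces

We apply the variational principle of Isac [8] (see [9, Theorem 1]) in the following form. If $K$ is closed and normal, $f$ is continuous and $(A_\varepsilon)$ holds, then there is a point $x_\varepsilon$ with (1) such that

$$f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|k^0\le f(x_\varepsilon)\quad\Longrightarrow\quad x=x_\varepsilon.$$

**Theorem 1.** *Let $X$ be separable, and assume $(A_K1)$, $(A_f1)$, $(A_f2)$ and $(A_\varepsilon)$. Then there are $x_\varepsilon$ with (1) and $y^*\in K^*\setminus\{0\}$ such that*

$$0\in\overline{y^*\circ\partial f(x_\varepsilon)}^{\,\|\cdot\|}+\sqrt\varepsilon\,y^*(k^0)B_{X^*}.$$

*In particular, if $k^0\in\operatorname{int}K$ and $\lambda>\sqrt\varepsilon$, then $\|y^*\circ L\|<\lambda\,y^*(k^0)$ for some $L\in\partial f(x_\varepsilon)$.*

**Proof:** Take $x_\varepsilon$ from the variational principle. The convex set

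$$\{f(x)-f(x_\varepsilon)+\sqrt\varepsilon\|x-x_\varepsilon\|k^0\mid x\in X\}+K$$

does not meet $-\operatorname{int}K$. By separation, some $y^*\in K^*\setminus\{0\}$ is non-negative on it. For $p:=f'(x_\varepsilon,\cdot)$ this gives

$$y^*(p(h))\ge-\sqrt\varepsilon\,y^*(k^0)\|h\|\qquad\forall h\in X.$$

The Hahn–Banach sandwich theorem yields $x^*\le y^*\circ p$ with $\|x^*\|\le\sqrt\varepsilon\,y^*(k^0)$. Now apply Lemma 3 (iii) and Proposition 1. The last assertion follows because $y^*(k^0)>0$ for $k^0\in\operatorname{int}K$. □

*Remark 2.* By Lemma 3, assumption $(A_f2)$ is automatic if $K$ is Daniell, and also under the differentiability hypothesis of [9, Theorem 2].

## 6 Vector optimization problems in non-separable spaces

In this section $Y$, $K$, $k^0$ and $y_0^*$ are those of Example 3. Thus $K$ is closed, normal and Daniell, and $k^0\in\operatorname{int}K$. We put $X:=l^1(\Gamma)$.

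**Theorem 2.** *There is a continuous sublinear operator $p:X\to Y$ with the following properties.*

(i) *$y_0^*(p(x))\ge0$ for all $x\in X$. In particular, $p(X)\cap-\operatorname{int}K=\emptyset$.*

(ii) *For every $x\in X$ and every $L\in\partial p(x)$ there is $h\in X$ with $\|h\|\le1$ and $Lh=-k^0$. In particular,*

$$\|y^*\circ L\|\ge y^*(k^0)\qquad\forall y^*\in K^*.$$

(iii) *There are $L_m\in\partial p(0)$, $m\in\mathbb N$, such that $y_0^*\circ L_m\to0$ in the weak\* topology.*

**Proof:** We first work on an auxiliary space. Let $X_1$ be the Banach space of all families $x=(x^\gamma)_{\gamma\in\Gamma}$ in $l^2$ with

$$\|x\|:=\Big(\sum_\gamma\|x^\gamma\|^2\Big)^{1/2}+\sum_\gamma|x^\gamma|_\theta<\infty.$$

By (10) and Lemma 2, $p_1(x):=(p_0(x^\gamma))_\gamma$ defines a continuous operator $p_1:X_1\to Y_1$ that is sublinear with respect to $K_1$. Lemma 2 also gives a bound $c_1$ for the norms of its subgradients.

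Let $T\in\partial p_1(0)$. We claim that

$$z^*(Tx)\le-\tfrac14\sigma^2\quad\text{for some }x\in X_1\text{ with }\|x\|\le3. \tag{11}$$

If $x^\gamma=0$, then $\pm(Tx)^\gamma\in K_0$, so $(Tx)^\gamma=0$. Therefore $(Tx)^\gamma=T^\gamma x^\gamma$ for all $x$, with operators $T^\gamma\in\partial p_0(0)$. By Lemma 5, $\Gamma$ is the union of the sets

$$\Gamma_n:=\{\gamma\in\Gamma\mid\mu(T^\gamma e_n)\le-\tfrac14\sigma^2\theta_n\},\qquad n\ge1.$$

Since $\Gamma$ is uncountable, some $\Gamma_n$ is infinite. Choose a finite subset $A\subset\Gamma_n$ with $m\ge\theta_n^{-2}$ elements. Put $x^\gamma:=e_n/(m\theta_n)$ for $\gamma\in A$, and $x^\gamma:=0$ otherwise. Then $z^*(Tx)\le-\frac14\sigma^2$ and

$$\|x\|=\frac1{\sqrt m\,\theta_n}+\frac{|e_n|_\theta}{\theta_n}\le3.$$

This proves (11).

Next, define $p_2:X_1\times Y_1\to Y$ by

$$p_2(x,y):=\big(-z^*(y),\ y+p_1(x)\big).$$

This operator is continuous and sublinear with respect to $K$. By (10), $y_0^*(p_2(x,y))=z^*(p_1(x))\ge0$.

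Its subgradients at $0$ are exactly the operators

$$L_T(x,y):=\big(-z^*(y),\ y+Tx\big),\qquad T\in\partial p_1(0).$$

Clearly each $L_T$ is a subgradient. Conversely, a subgradient $L$ agrees with $p_2$ on $\{0\}\times Y_1$, since $p_2$ is linear there and $K$ is pointed. Write $L(x,0)=(l(x),Tx)$. Then

$$\operatorname{dist}(p_1(x)-Tx,K_1)\le-l(x)\qquad\forall x\in X_1,$$

which forces $l=0$ and $T\in\partial p_1(0)$.

With $x$ as in (11), we have $L_T(x,-Tx)=z^*(Tx)\,k^0$. Hence $L_T$ takes the value $-k^0$ at a point whose sum norm is at most $12(1+c_1)/\sigma^2$. This bound does not depend on $T$.

By Proposition 1 and (10), there are $S_m\in\partial p_0(0)$ with $\|\mu\circ S_m\|\to0$. They satisfy $|\mu(S_mu)|\le2|u|_\theta$, so $T_mx:=(S_mx^\gamma)_\gamma$ defines $T_m\in\partial p_1(0)$. By dominated convergence,

$$y_0^*(L_{T_m}(x,y))=\sum_\gamma\mu(S_mx^\gamma)\to0\qquad\forall(x,y)\in X_1\times Y_1.$$

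Finally, we pass to $X$. The finitely supported families are dense in $X_1$ and in $Y_1$, so $X_1\times Y_1$ has density character $\aleph_1$. Thus there is a bounded linear surjection $\pi:l^1(\Gamma)\to X_1\times Y_1$. A subgradient of $p_2\circ\pi$ at $0$ vanishes on $\ker\pi$, because $K$ is pointed. These subgradients are therefore exactly the operators $L_T\circ\pi$.

By the open mapping theorem there is $R>0$, independent of $T$, such that $L_T\circ\pi$ takes the value $-k^0$ on the ball of radius $R$. The operator $p:=R\,p_2\circ\pi$ satisfies (i) and (iii), and it satisfies (ii) for $x=0$. The case of arbitrary $x$ follows from $\partial p(x)\subset\partial p(0)$. □

We now return to the hypotheses of (1) and (2).

**Theorem 3.** *Let $\varepsilon>0$ and $\lambda>0$ be arbitrary. There is $f:X\to Y$ satisfying $(A_f1)$, $(A_f2)$ and $(A_\varepsilon)$ with $x_0=0$, such that the following assertions hold.*

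(i) *The only point with $f(x_\varepsilon)\le f(x_0)$ is $x_\varepsilon=0$.*

(ii) *The derivative $Df(0,h)$ in (6) exists for all $h\in X$.*

(iii) *$0\in\overline{y_0^*\circ\partial f(0)}^{\,w^*}$, so (1) and (2) hold.*

(iv) *$\|y^*\circ L\|\ge\lambda\,y^*(k^0)>0$ for all $y^*\in K^*\setminus\{0\}$ and all $L\in\partial f(0)$.*

**Proof:** Let $p$ be the operator of Theorem 2. Since $k^0\in\operatorname{int}K$, there is $b>0$ with $\lambda p(x)\ge-b\|x\|k^0$ for all $x$. Put $c:=b^2/(4\varepsilon)$ and

$$f(x):=\lambda p(x)+c\|x\|^2k^0.$$

Then $(A_f1)$ holds, and $(A_f2)$ follows from Lemma 3 (i). The inequality $cs^2-bs\ge-\varepsilon$ gives $(A_\varepsilon)$. Assertion (i) follows from $y_0^*(f(x))\ge c\|x\|^2$.

For (ii), let $h\ne0$ and $x=0$. Every quotient in (6) is at most

$$\lambda p(h)+c\rho\,(2\|h\|+\|h\|^2)k^0.$$

This bound is the limit of the quotients for $u=sh$, as $s\uparrow\rho/\|h\|$ and $t\uparrow\rho$. Since $K$ is closed, it is their supremum. Hence $Df(0,h)=\lambda p(h)$.

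By Lemma 3, $\partial f(0)=\lambda\,\partial p(0)$. So (iii) and (iv) follow from Theorem 2. □

*Remark 3.* Since $\lambda$ is arbitrary, (1) together with the closure-free version of (2) fails in general under $(A_K1)$, $(A_K2)$, $(A_f1)$ and $(A_\varepsilon)$. This remains so if $\sqrt\varepsilon$ is replaced by any bounds depending on $\varepsilon$, $X$, $Y$, $K$ and $k^0$, and also if the norm closure is used. By Theorem 1, no example of this kind exists on a separable space.

*Remark 4.* The variant for $\varepsilon k^0$-efficient points is proposed in [9, Remark 9]. For $f=\lambda p$, the origin is $\varepsilon k^0$-efficient for every $\varepsilon>0$, by Theorem 2 (i). Nevertheless, by Theorem 2 (ii), the closure-free version of (2) holds at no point of $X$ when $\sqrt\varepsilon<\lambda$.

*Remark 5.* The suprema in (6) need not exist outside vector lattices, and we do not claim that they exist at points $x\ne0$. The example cannot be placed in a lattice. A lattice satisfying $(A_K1)$ is a space $C(\Omega)$ by Kakutani's theorem, and $(A_K2)$ then forces $\Omega$ to be finite. We leave open whether Theorem 2 can hold with an Asplund space $X$. A reflexive $X$ is excluded by (ii), (iii) and Mazur's theorem.
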